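\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}

\renewcommand{\Pr}{\mathrm{Pr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Bull--Nickl Theorem\\ on Adaptive Confidence Sets in $L^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
An elementary proof is given of the theorem of Bull and Nickl that determines when honest confidence sets for a probability density can adapt in $L^2$-diameter to two Sobolev classes. The confidence set consists of the densities in the model that agree with the data both in their wavelet coefficients and in the norms of their resolution levels. Markov's inequality gives coverage, and whenever the set covers, the triangle inequality bounds its diameter. No adaptive estimator, smoothness test, sample splitting or concentration inequality is involved. One construction serves in both regimes of the theorem, and it also yields adaptation over a continuous range of smoothness degrees and radii. The lower bounds are proved in full, by Ingster's method.
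\end{abstract}

\section{Introduction}

A density of unknown smoothness can be estimated in $L^2$ at the rate that would be optimal if the smoothness were known. A confidence set with uniform coverage cannot always shrink at that rate. It can do so when the smoothness is known up to a factor of two \cite{JL03, CL06, RV06}. For wider ranges some densities have to be excluded from the model, and Bull and Nickl \cite{BN13} found the exact order of the region to be excluded, following a related result for confidence bands \cite{HN11}. In this article we show that the existence part of their theorem follows from one moment bound and the triangle inequality.

We begin with the case of two classes. The observations $X_1, \dots, X_n$ are drawn independently from a density $f$ on $[0,1]$. Write $\Sigma(t)=\Sigma(t,B)$ for the set of densities in the Sobolev-type ball of smoothness $t$ and radius $B$, defined in Section \ref{setting}. The two relevant rates are
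\[
\eps_n(t)=n^{-t/(2t+1)}, \qquad \delta_n(t)=n^{-t/(2t+1/2)}=\eps_n(2t).
\]
Given $s>r$ and $\rho_n \ge 0$, the model is
\[
\mathcal P_n=\Sigma(s)\cup\tilde\Sigma(r,\rho_n), \qquad
\tilde\Sigma(r,\rho_n)=\{f\in\Sigma(r): \|f-g\|_2\ge\rho_n \text{ for all } g\in\Sigma(s)\},
\]
so that $\mathcal P_n=\Sigma(r)$ when $\rho_n=0$. The diameter $|C|$ of a set $C\subset L^2$ is measured, as in \cite{BN13}, by the infimum of the radii of the balls that contain it. A data-dependent set $C_n\subset L^2$ is \emph{honest} for $\mathcal P_n$ if
\begin{equation}\label{hon}
\inf_{f\in\mathcal P_n}\Pr_f\{f\in C_n\}\ge 1-\alpha-o(1),
\end{equation}
and \emph{adaptive} if, for some constant $L$ and all $n$,
\begin{equation}\label{ad}
\sup_{f\in\Sigma(s)}\Pr_f\{|C_n|>L\eps_n(s)\}\le\alpha', \qquad
\sup_{f\in\tilde\Sigma(r,\rho_n)}\Pr_f\{|C_n|>L\eps_n(r)\}\le\alpha'.
\end{equation}

\begin{theorem}[Bull and Nickl]\label{two}
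Fix $0<\alpha,\alpha'<1$, $s>r>1/2$ and $B>1$.\newline
A) There is a constant $M=M(\alpha,\alpha',B)$ such that $\mathcal P_n$ admits an honest and adaptive confidence set in each of the following cases:\newline
i) $s\le 2r$, with $\rho_n\ge0$ arbitrary;\newline
ii) $s>2r$, with $\rho_n\ge M\delta_n(r)$ for all $n$.\newline
In both cases \eqref{hon} holds for every $n$ without the term $o(1)$.\newline
B) Let $s>2r$ and let $\Sigma(s)$ be nonempty. If $\mathcal P_n$ admits an honest and adaptive confidence set for one pair of levels with $2\alpha+\alpha'<1$, then
\[
\liminf_n \rho_n/\delta_n(r)>0.
\]
\end{theorem}

This is Theorem 1 of \cite{BN13}, with the coverage and the levels made explicit. That $\Sigma(s)$ is nonempty is assumed tacitly there.

The original proof of Part A has three components. The first is an adaptive estimator, obtained by Lepski's method and Talagrand's inequality. The second, for case i), is an estimate of its loss from a separate half of the sample, as in \cite{RV06}. The third, for case ii), is a test of $\Sigma(s)$ against $\tilde\Sigma(r,\rho_n)$. The analysis of this test uses an exponential inequality for $U$-statistics, entropy bounds, slicing, and Talagrand's inequality again. A textbook account of this theory is given in \cite{GN16}.

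Later work, in related sampling models, has simplified the test. In white noise, Carpentier \cite{C15} tests one resolution level at a time, using Chebyshev's inequality. In \cite{C13} she combines a plug-in statistic for the low levels with estimates of the norms of the high levels, and shows that a single test-based set serves in both cases. Binary regression is treated in \cite{MS18}. More recently, Aronow and Lopatto \cite{AL26} for binary regression, and Khan and Randrianarisoa \cite{KR26} for privatised data, project a pilot estimator onto the smooth class and estimate the distance from the truth to this projection on fresh data, which needs only a variance bound. All these proofs still construct an adaptive estimator, bound the two errors of a smoothness test, and let the test choose the radius.

The proof below omits these three steps. The wavelet coefficients of $f$ at level $l$ form a vector in dimension $2^l$. This vector can be estimated with squared error of order $2^l/n$, and its length with squared error of order $2^{l/2}/n$. We take for $C_n$ the set of all $g\in\mathcal P_n$ that are compatible with both families of estimates. Any two members of $C_n$ are then close at low levels, and their tails at high levels have the same norm up to $O(\delta_n(r))$. Hence, if $C_n$ contains some $f\in\Sigma(s)$, the whole of $C_n$ lies within $O(\eps_n(s)+\delta_n(r))$ of $f$. This settles case i). In case ii) it shows that $C_n$ cannot reach across the gap in the model. So $C_n\subset\Sigma(s)$, all tails are small, and the term $\delta_n(r)$ disappears.

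The ingredients are not new, and our contribution is the way they are combined. The statistics are closest to those of \cite{C13, C15}. The $U$-statistic for a squared norm is classical \cite{L96}, as is the estimation of the norm itself at rate $\delta_n$ \cite{LNS99}. Estimates of the bias enter the confidence balls of \cite{JL03, CL06, L12}. The device of intersecting one universally valid region with the model is familiar from multiscale inference \cite{D03, DKM09}. For Part B we claim no new idea: as in \cite{BN13} it rests on Ingster's mixture argument \cite{I87}, which we carry out instead of quoting it.

Bull and Nickl also obtain adaptation to every smoothness in an interval $[r,R]$ and to the radius of the ball (Theorems 3 and 5 of \cite{BN13}). As our statistics do not involve $s$, the same lemmas give these results, stated below as Theorems \ref{narrow} and \ref{wide}. We do not revisit their pointwise lower bound or their test for general null hypotheses, neither of which is needed.

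Section \ref{setting} defines the classes and the statistics, Section \ref{scale} states the results for a continuous scale, and Section \ref{proofs} contains all proofs. The proof of Theorem \ref{two} does not depend on Section \ref{scale}.

\section{The Setting}\label{setting}

\subsection{Wavelets and Sobolev-Type Balls}

As in \cite{BN13}, we fix a sufficiently regular Cohen--Daubechies--Vial basis $\{\psi_{lk}: l\ge J_0,\ k\in\mathcal Z_l\}$ of $L^2=L^2([0,1])$, in which level $J_0\ge0$ consists of the scaling functions \cite{CDV93}. The basis is orthonormal, the constants lie in the span of level $J_0$, each level $l>J_0$ has $2^l$ elements, and for some $\kappa<\infty$,
\begin{equation}\label{loc}
\sum_{k\in\mathcal Z_l}|\psi_{lk}(x)|\le\kappa2^{l/2}\qquad\text{for all } x \text{ and } l.
\end{equation}
All constants may depend on the basis. Put $\Psi_l(x)=(\psi_{lk}(x))_{k\in\mathcal Z_l}$, and let $g_l=\int_0^1 g\Psi_l$ be the vector of coefficients of $g\in L^2$ at level $l$. With $\|\cdot\|$ the Euclidean norm, define
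\[
\|g\|_{t,2}=\sup_{l}2^{lt}\|g_l\|,\qquad
\Sigma(t,B)=\Big\{g\ge0:\int_0^1g=1,\ \|g\|_{t,2}\le B\Big\}.
\]
These sets decrease as $t$ grows. For real $m>0$ let
\[
b_m(g)=\Big(\sum_{l:\,2^l>m}\|g_l\|^2\Big)^{1/2}
\]
be the norm of the tail of $g$. Summing a geometric series gives, for $t>1/2$,
\begin{equation}\label{tail}
b_m(g)\le2Bm^{-t}\quad\text{and}\quad\|g\|_2\le2B\qquad\text{for all } g\in\Sigma(t,B).
\end{equation}

Every density $g\in L^2$ has $\|g_{J_0}\|\ge\int_0^1 g=1$. Hence $\Sigma(t,B)$ is nonempty exactly when it contains the uniform density $1$, that is, when $B\ge2^{J_0t}$. If one prefers to give the scaling functions weight one in the norm, so that every $B\ge1$ qualifies, it suffices to label their level $0$ and enlarge $\kappa$; the proofs do not change. Probabilities of events involving $|C_n|$ may be read as outer probabilities.

\subsection{Estimation of the Levels and of Their Norms}

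For $n\ge2$ we estimate $f_l$ and $\|f_l\|$ by
\[
\hat f_l=\frac1n\sum_{i}\Psi_l(X_i),\qquad
\hat\sigma_l=\bigg|\frac1{n(n-1)}\sum_{i\ne j}\Psi_l(X_i)\cdot\Psi_l(X_j)\bigg|^{1/2}.
\]
Let $N_t=n^{1/(2t+1/2)}$, so that
\begin{equation}\label{N}
\delta_n(t)=N_t^{-t},\qquad \delta_n(t)^2=\sqrt{N_t}/n.
\end{equation}
The discrepancy $\Delta_t(g)\ge0$ between a function $g\in L^2$ and the data is defined by
\begin{equation}\label{Delta}
\Delta_t(g)^2=\sup_l\frac n{2^l}\|\hat f_l-g_l\|^2
+\frac1{\delta_n(t)^2}\sum_{l:\,2^l\le N_t}\big(\hat\sigma_l-\|g_l\|\big)^2.
\end{equation}
The confidence set in Theorem \ref{two} will be $\{g\in\mathcal P_n:\Delta_r(g)\le\lambda\}$ for a constant $\lambda$.

\section{Adaptive Confidence Sets for a Scale of Sobolev Classes}\label{scale}

\subsection{Adaptation to Smoothness and Radius}

In this section $1/2<r\le R$ and $0<\alpha,\alpha'<1$ are fixed. The target diameter over $\Sigma(s,B)$ now includes the dependence on the radius:
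\[
\eps_n(s,B)=B^{1/(2s+1)}n^{-s/(2s+1)}.
\]

\begin{definition}\label{def}
Let $\mathcal P_n$ be any sequence of models and let $I\subset[1,\infty)$. We say that $C_n$ is honest for $\mathcal P_n$ and adaptive over $[r,R]\times I$ if \eqref{hon} holds and there is a constant $L$ such that
\[
\sup_{f\in\Sigma(s,B)\cap\mathcal P_n}\Pr_f\{|C_n|>L\eps_n(s,B)\}\le\alpha'
\qquad\text{for all } n,\ s\in[r,R],\ B\in I.
\]
\end{definition}

\subsection{The Case $R<2r$}

In a short window no density has to be excluded, and no bound on the radius has to be known. This is Theorem 3 of \cite{BN13}.

\begin{theorem}\label{narrow}
A) Let $R<2r$. There is a set $C_n$, computed from the data and $r,R,\alpha,\alpha'$ alone, with the following property. For all $B_0\ge1$ and $U>0$ it is honest for $\Sigma(r,B_0)\cap\{f:\|f\|_\infty\le U\}$ and adaptive over $[r,R]\times[1,\infty)$, with $L=L(\alpha,\alpha',U)$.\newline
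B) Let $R\ge2r$ and $2\alpha+\alpha'<1$. Then no $C_n$ is honest and adaptive for all these models at once, whatever the constants $L$.
\end{theorem}

\subsection{The Case $R>2r$}

Fix $B_0\ge1$ and a grid $r=s_1<\dots<s_q$ with $s_{i+1}\le2s_i$ and $s_q\le R\le2s_q$. Both $r,2r,4r,8r,\dots$ and $r,2r,4r,6r,\dots$ are allowed. Put $\mathcal Q_q=\Sigma(s_q,B_0)$ and, for $i<q$,
\[
\mathcal Q_i=\{f\in\Sigma(s_i,B_0):\|f-g\|_2\ge M\delta_n(s_i)\text{ for all } g\in\Sigma(s_{i+1},B_0)\}.
\]
The model is $\mathcal P_n(M)=\mathcal Q_1\cup\dots\cup\mathcal Q_q$. The next result is Theorem 5 of \cite{BN13}.

\begin{theorem}\label{wide}
Let $R>2r$. For $M$ large enough there is a set $C_n$ that is honest for $\mathcal P_n(M)$ and adaptive over $[r,R]\times[1,B_0]$. The threshold for $M$ and the constant $L$ depend only on $\alpha,\alpha',B_0$ and $q$.
\end{theorem}

The definition of adaptivity in \cite{BN13} formally allows $B>B_0$ as well, although the proof of Theorem 5 there treats $B\le B_0$. We check at the end of Section \ref{lower} that the statement fails if $[1,B_0]$ is replaced by $[1,\infty)$.

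\section{Proofs}\label{proofs}

Throughout, $\gamma=\min(\alpha,\alpha')$ and $n\ge2$. For $n=1$ one can take $C_1$ to be the whole model in Theorems \ref{two} and \ref{wide}, by \eqref{tail}, and a single point in Theorem \ref{narrow}.

\subsection{A Moment Inequality}

\begin{lemma}\label{moment}
For every density $f\in L^2$ and every $t>0$,
\[
E_f\Delta_t(f)^2\le K\|f\|_2,\qquad\text{where } K=4\kappa^2+56\kappa.
\]
\end{lemma}

\begin{proof}
Fix a level $l$. The vectors $\xi_i=\Psi_l(X_i)-f_l$ are independent and centred, and $\|\xi_i\|\le2\kappa2^{l/2}$ by \eqref{loc}. Let $\Gamma$ be their covariance matrix and $v_l=\|\Gamma\|_F$ its Frobenius norm. Using $2f(x)f(y)\le f(x)^2+f(y)^2$ and then orthonormality,
\begin{align*}
v_l^2\le\|\Gamma+f_lf_l^{\top}\|_F^2
&=\iint\big(\Psi_l(x)\cdot\Psi_l(y)\big)^2f(x)f(y)\,dx\,dy\\
&\le\int\|\Psi_l(x)\|^2f(x)^2\,dx\le\kappa^22^l\|f\|_2^2.
\end{align*}
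Put
\[
\bar\xi=\frac1n\sum_i\xi_i=\hat f_l-f_l,\qquad D_l=\frac1{n(n-1)}\sum_{i\ne j}\xi_i\cdot\xi_j.
\]
The products $\xi_i\cdot\xi_j$, $i<j$, are centred and uncorrelated with variance $v_l^2$, so $ED_l^2=2v_l^2/(n(n-1))$. Thus, for any fixed unit vector $e$,
\begin{equation}\label{mom}
E|D_l|\le 2v_l/n,\qquad E(e\cdot\bar\xi)^2=e^\top\Gamma e/n\le v_l/n.
\end{equation}

1) Expanding $\|\bar\xi\|^2$ and bounding the diagonal terms gives $\|\hat f_l-f_l\|^2\le4\kappa^22^l/n+|D_l|$. So the first term of $\Delta_t(f)^2$ has mean at most
\[
4\kappa^2+\sum_l\frac n{2^l}E|D_l|\le4\kappa^2+2\kappa\|f\|_2\sum_{l\ge0}2^{-l/2}\le4\kappa^2+8\kappa\|f\|_2.
\]

2) Write $f_l=ae$, with $a=\|f_l\|$ and $e$ a unit vector, and let $u=2e\cdot\bar\xi$. Substituting $\Psi_l(X_i)=f_l+\xi_i$ gives $\hat\sigma_l=|a(a+u)+D_l|^{1/2}$. Deleting $D_l$ changes this by at most $|D_l|^{1/2}$. What remains is the geometric mean of $a$ and $|a+u|$, which is within $|u|$ of $a$. Hence, by \eqref{mom},
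\[
E\big(\hat\sigma_l-\|f_l\|\big)^2\le2Eu^2+2E|D_l|\le12v_l/n\le12\kappa\|f\|_2\,2^{l/2}/n.
\]
Since $\sum_{2^l\le N_t}2^{l/2}\le4\sqrt{N_t}=4n\delta_n(t)^2$, the second term of $\Delta_t(f)^2$ has mean at most $48\kappa\|f\|_2$. Add the two bounds and use $\|f\|_2\ge1$.
\end{proof}

\subsection{A Deterministic Bound for the Diameter}

\begin{lemma}\label{det}
Let $t>1/2$, and let $f,g\in L^2$ satisfy $\Delta_t(f)\le\lambda$ and $\Delta_t(g)\le\lambda$. Then for every $m>0$,
\begin{equation}\label{first}
\|f-g\|_2\le3\lambda\sqrt{m/n}+b_m(f)+b_m(g).
\end{equation}
If moreover $g\in\Sigma(t,B)$, then
\begin{equation}\label{second}
\|f-g\|_2\le3\lambda\sqrt{m/n}+2b_m(f)+2(\lambda+B)\delta_n(t).
\end{equation}
\end{lemma}

\begin{proof}
Both $f_l$ and $g_l$ lie within $\lambda\sqrt{2^l/n}$ of $\hat f_l$. Hence $\sum_{2^l\le m}\|f_l-g_l\|^2\le8\lambda^2m/n$, which gives \eqref{first}.

On the levels with $m<2^l\le N_t$, if there are any, both sequences $(\|f_l\|)$ and $(\|g_l\|)$ lie within $\ell^2$-distance $\lambda\delta_n(t)$ of $(\hat\sigma_l)$. Hence
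\[
b_m(g)\le b_m(f)+2\lambda\delta_n(t)+b_{N_t}(g).
\]
The last term is at most $2B\delta_n(t)$, by \eqref{tail} and \eqref{N}. Inserting this in \eqref{first} gives \eqref{second}.
\end{proof}

\subsection{Proof of Part A of Theorem \ref{two}}

\begin{proof}
Put $\lambda=\sqrt{2KB/\gamma}$, $c=3\lambda+4B$, $L=M=3c$, and
\[
C_n=\{g\in\mathcal P_n:\Delta_r(g)\le\lambda\}.
\]
By Lemma \ref{moment}, \eqref{tail} and Markov's inequality, $\Pr_f\{f\in C_n\}\ge1-\gamma$ for every $f\in\mathcal P_n$. This proves honesty. For adaptivity it is now enough to bound $\|f-g\|_2$ when $f$ and $g$ both belong to $C_n$.

For $t\in\{r,s\}$ and $m=n^{1/(2t+1)}$ we have $\sqrt{m/n}=m^{-t}=\eps_n(t)$. So Lemma \ref{det}, applied to $\Delta_r$, and \eqref{tail} give
\begin{align}
\|f-g\|_2&\le c\,\eps_n(t) &&\text{if } f,g\in\Sigma(t),\label{same}\\
\|f-g\|_2&\le c\,\eps_n(s)+c\,\delta_n(r) &&\text{if } f\in\Sigma(s).\label{mixed}
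\end{align}
Since $\mathcal P_n\subset\Sigma(r)$, \eqref{same} with $t=r$ proves the second half of \eqref{ad}. For the first half let $f\in\Sigma(s)$.

i) If $s\le2r$ then $\delta_n(r)\le\eps_n(s)$, and \eqref{mixed} gives $\|f-g\|_2\le2c\,\eps_n(s)$.

ii) If $s>2r$ then $\eps_n(s)\le\delta_n(r)$, and \eqref{mixed} gives $\|f-g\|_2\le2c\,\delta_n(r)<\rho_n$. Thus $g\notin\tilde\Sigma(r,\rho_n)$. As $g\in\mathcal P_n$, it follows that $g\in\Sigma(s)$, and \eqref{same} gives $\|f-g\|_2\le c\,\eps_n(s)$.
\end{proof}

\subsection{Proof of Part B of Theorem \ref{two}}

The following is Ingster's argument \cite{I87}, phrased for confidence sets.

\begin{lemma}\label{mix}
Let $f_0$ be a density, and let $h_1,\dots,h_d$ be orthonormal functions that vanish wherever $f_0\ne1$. Let $\eta>0$ be such that
\[
f_\beta=f_0+\frac{\eta}{\sqrt d}\sum_{k=1}^d\beta_kh_k,\qquad\beta\in\{-1,1\}^d,
\]
are all densities. If $\Pr_f\{f\in C_n\}\ge1-a$ for $f=f_0$ and for every $f=f_\beta$, then
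\[
\Pr_{f_0}\{|C_n|\ge\eta/2\}\ge1-2a-\big(e^{n^2\eta^4/d}-1\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $Z=2^{-d}\sum_\beta\prod_{i=1}^n(f_\beta/f_0)(X_i)$. Then $E_{f_0}Z=1$. Since $0\le\int f_\beta f_{\beta'}/f_0=1+\eta^2\beta\cdot\beta'/d$, the inequality $1+x\le e^x$ gives
\[
E_{f_0}Z^2=4^{-d}\sum_{\beta,\beta'}\big(1+\eta^2\beta\cdot\beta'/d\big)^n\le\cosh(n\eta^2/d)^d\le e^{n^2\eta^4/d}.
\]
Let $A$ be the event that $C_n$ contains at least one $f_\beta$. It has probability at least $1-a$ under each $f_\beta$, so
\[
\Pr_{f_0}(A)\ge E_{f_0}Z1_A-E_{f_0}|Z-1|\ge1-a-\big(e^{n^2\eta^4/d}-1\big)^{1/2}.
\]
On $A\cap\{f_0\in C_n\}$ the set $C_n$ contains two points at distance $\eta$.
\end{proof}

We mainly use the lemma with $f_0=1$ and with the $d=2^l$ wavelets of one level $l>J_0$. These integrate to zero, so by \eqref{loc} the $f_\beta$ are densities bounded by $2$ as soon as $\kappa\eta\le1$. By \eqref{N},
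\begin{equation}\label{cube}
\|f_\beta\|_{r,2}=\max\Big\{\|1\|_{r,2},\ \Big(\frac d{N_r}\Big)^r\frac{\eta}{\delta_n(r)}\Big\},\qquad
\frac{n^2\eta^4}d=\frac{N_r}d\Big(\frac\eta{\delta_n(r)}\Big)^4.
\end{equation}

\begin{proof}[Proof of Part B]
Let $C_n$ satisfy \eqref{hon} and \eqref{ad}, and suppose that $\rho_n=o(\delta_n(r))$ along a subsequence. For large $n$ in this subsequence, choose $l$ with $N_r\le2^l<2N_r$, and put
\[
\eta=\rho_n+(B+3L)\eps_n(s).
\]
Then $\eta=o(\delta_n(r))$, because $s>2r$. We have $1\in\Sigma(s)\subset\Sigma(r)$, so \eqref{cube} shows that $f_\beta\in\Sigma(r)$ and that $n^2\eta^4/d\to0$. For $g\in\Sigma(s)$, comparison of the coefficients at level $l$ gives
\[
\|f_\beta-g\|_2\ge\eta-B2^{-ls}\ge\eta-B\eps_n(s)\ge\rho_n,
\]
since $2^l\ge n^{1/(2s+1)}$. Thus $1$ and all the $f_\beta$ belong to $\mathcal P_n$. As $\eta/2>L\eps_n(s)$, Lemma \ref{mix} and \eqref{ad} yield $\alpha'\ge1-2\alpha-o(1)$, a contradiction.
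\end{proof}

This completes the proof of Theorem \ref{two}.

\subsection{Proof of Theorem \ref{wide}}

Here and in the next subsection we use that, by \eqref{tail}, for $f\in\Sigma(s,B)$ and $m=(B^2n)^{1/(2s+1)}$,
\begin{equation}\label{balance}
3\lambda\sqrt{m/n}+2b_m(f)\le(3\lambda+4)\eps_n(s,B).
\end{equation}

\begin{proof}
Put $\lambda=\sqrt{2qKB_0/\gamma}$, let $M\ge4(\lambda+B_0)$, and set
\[
C_n=\{g\in\mathcal P_n(M):\Delta_{s_i}(g)\le\lambda\text{ for } i=1,\dots,q\}.
\]
By Lemma \ref{moment}, Markov's inequality and a union bound, each $f\in\mathcal P_n(M)$ is covered with probability at least $1-\gamma$. Suppose that $f,g\in C_n$, where $f\in\Sigma(s,B)$ with $s\in[r,R]$ and $1\le B\le B_0$, and $g\in\mathcal Q_i$. By \eqref{second} and \eqref{balance},
\[
\|f-g\|_2\le(3\lambda+4)\eps_n(s,B)+2(\lambda+B_0)\delta_n(s_i).
\]
If $s\le2s_i$ then $\delta_n(s_i)\le\eps_n(s,B)$. If $s>2s_i$ then $i<q$ and $f\in\Sigma(s_{i+1},B_0)$, so $M\delta_n(s_i)\le\|f-g\|_2$. The last term of the display is then at most $\|f-g\|_2/2$ and can be moved to the left. In both cases $\|f-g\|_2\le(6\lambda+8+2B_0)\eps_n(s,B)$.
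\end{proof}

\subsection{Proof of Part A of Theorem \ref{narrow}}

\begin{proof}
Since $R<2r$, the numbers $B_n=\eps_n(R)/\delta_n(r)\ge1$ tend to infinity. Put $z=K/\gamma$ and
\[
C_n=\{g\in\Sigma(r,B_n):\Delta_r(g)^2\le z\|g\|_2\}.
\]
By Lemma \ref{moment}, the event $\{\Delta_r(f)^2\le z\|f\|_2\}$ has $\Pr_f$-probability at least $1-\gamma$. This gives coverage over $\Sigma(r,B_0)$ as soon as $B_n\ge B_0$.

Now let $f\in\Sigma(s,B)$, with $s\in[r,R]$, $B\ge1$ and $\|f\|_\infty\le U$, so that $\|f\|_2\le\sqrt U$. On the same event, for any $g\in C_n$, \eqref{second} applies with $\lambda^2=z\max(\|f\|_2,\|g\|_2)$ and gives
\[
\|f-g\|_2\le3\lambda\sqrt{m/n}+2b_m(f)+2(\lambda+1)\eps_n(R)\qquad\text{for all } m>0.
\]
The choice $m=1$ shows that $\lambda^2/z\le\|f\|_2+\|f-g\|_2\le3\sqrt U+5\lambda+2$. Hence $\lambda\le\lambda_0$ for a constant $\lambda_0=\lambda_0(z,U)$. The choice of $m$ in \eqref{balance} then gives $\|f-g\|_2\le(5\lambda_0+6)\eps_n(s,B)$.
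\end{proof}

\subsection{Proof of Part B of Theorem \ref{narrow}}\label{lower}

\begin{proof}
Suppose that $C_n$ is honest and adaptive for all the models in question. Adaptivity at the uniform density, with $s=2r$, provides a constant $L'>0$ such that $\Pr_1\{|C_n|>L'\delta_n(r)\}\le\alpha'$ for all $n$. Fix $T\ge1$, put $\eta=3L'\delta_n(r)$, and choose $l$ with $TN_r\le2^l<2TN_r$. By \eqref{cube}, for large $n$ the densities $1$ and $f_\beta$ lie in the model with $U=2$ and $B_0=\max\{\|1\|_{r,2},3L'(2T)^r\}$. Letting $n\to\infty$ in Lemma \ref{mix} gives
\[
\alpha'\ge1-2\alpha-\big(e^{(3L')^4/T}-1\big)^{1/2},
\]
which is false for large $T$.
\end{proof}

Finally we justify the comment after Theorem \ref{wide}. Assume that $2\alpha+\alpha'<1$ and that $\Sigma(r,B_0)$ is nonempty. Let $f_0=1+B_02^{-jr}\psi_{jk}$. Here $j>J_0$ is fixed so large that $f_0\ge0$ and that, at every later level, at least half of the wavelets vanish on the support of $\psi_{jk}$. This is possible because $r>1/2$ and the wavelets of level $l$ are supported within $O(2^{-l})$ of $2^l$ equally spaced points.

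Suppose that an honest $C_n$ satisfied the diameter bound of Definition \ref{def} for $s=R$ and $B=\|f_0\|_{R,2}$. Apply Lemma \ref{mix} with $\eta=3L\eps_n(R,B)=o(\delta_n(r))$ and with $d=2^{l-1}$ such wavelets of level $l$, where $N_r\le2^l<2N_r$. For large $n$, the functions $f_0$ and $f_\beta$ lie in $\Sigma(r,B_0)$. Their coefficients at level $j$ keep them at distance at least $B_0(2^{-jr}-2^{-js_2})>0$ from $\Sigma(s_2,B_0)$, so they eventually belong to $\mathcal P_n(M)$. Since $n^2\eta^4/d\to0$, we again reach the contradiction $\alpha'\ge1-2\alpha$.

\end{document}
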